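# Optimal PAC-Bayesian Certificates Separate Markov Policies from Policies with Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constants, how narrow a PAC-Bayesian certificate for off-policy reinforcement learning can be when the behavior chain mixes in $\tau$ steps. Let $T$ be the number of trajectories, $h$ the effective horizon, and $K$ the KL budget plus $\ln(1/\delta)$. Zitouni et al. (2025) state a certificate of width $\sqrt{\tau hK/T}$. We show that no estimator attains it under their hypotheses. If the importance weights have second moment at most $M$, the optimal width is $\sqrt{M\tau hK/T}$, and policies with one bit of memory already force it. For Markov policies and $T\ge(MK)^2$, the optimal width is instead

$$\sqrt{\frac{\tau h\ln(1/\delta)}{T}}+\sqrt{\frac{M\tau\min\{h,\tau\ln T\}\,K}{T}} .$$

A long horizon therefore multiplies neither the KL term nor the distribution shift, and the logarithm is necessary. The upper bounds hold on general state spaces, with no function approximation and no mixing assumption on the evaluated policies.

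## 1 Introduction

A policy selected from logged trajectories should come with a guarantee on its value before it is deployed. PAC-Bayesian certificates suit this purpose because they remain valid when the policy is chosen after seeing the data. Their usefulness in reinforcement learning (RL) depends on how their width grows with the horizon.

Treating each trajectory as one observation gives a width proportional to the effective horizon $h$. Zitouni et al. (2025) proposed to improve on this through the mixing time $\tau$ of the behavior chain. A return fluctuates by only $\sqrt{\tau h}$, and their certificate puts this quantity in front of the complexity term. Their hypotheses are attractive: only the policy that collected the data has to mix, and nothing is assumed about value functions.

We ask what the best certificate of this kind is. The difficulty is that the state forgets its past while the importance weight does not. One unlikely early action rescales every later reward. Whether this effect can be removed turns out to depend on whether the evaluated policy has memory.

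We make three contributions. First, a two-state example shows that bounded weighted rewards, the hypothesis of Zitouni et al., do not allow any estimator to benefit from mixing. Second, under a second-moment condition on the weights, we construct a certificate for Markov policies whose leading complexity term depends on the horizon only through a logarithm. Third, we prove matching lower bounds, for Markov policies and for policies with memory, in all parameters at once.

## 2 Preliminaries

We write $\lesssim$, $\gtrsim$ and $\asymp$ for relations that hold up to universal constants. Throughout, $0<\delta\le1/16$.

### 2.1 Reinforcement Learning

A Markov decision process (MDP) runs for times $t=0,\dots,H-1$. Its state and action spaces are standard Borel. The spaces, transition kernels and reward functions may depend on $t$, and the reward $r_t\in[0,1]$ is a function of the state and action $(S_t,A_t)$. For $\gamma\in(0,1]$, the return and the effective horizon are

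$$G=\sum_{t<H}\gamma^tr_t,\qquad h=\sum_{t<H}\gamma^t .$$

A policy is *Markov* if its action distribution depends only on $(t,S_t)$. A policy *with memory* may use the whole history.

The data are $T$ independent trajectories of a known Markov behavior policy $\pi_b$. Expectations without a subscript refer to this policy. The candidate policies $\pi_\theta$, $\theta\in\Theta$, are known and absolutely continuous with respect to $\pi_b$. Let $w_t$ be the likelihood ratio of $A_t$, assumed jointly measurable in $\theta$ and the history, and put

$$W=\prod_{t<H}w_t,\qquad V_\theta=\mathbb E[WG],\qquad V_b=\mathbb E[G],\qquad\Delta_\theta=V_\theta-V_b .$$

### 2.2 PAC-Bayesian Bounds

A prior $\mu$ on $\Theta$ is fixed before seeing the data. A PAC-Bayesian bound (McAllester, 1999) controls $\mathbb E_{\theta\sim\rho}V_\theta$ for all posteriors $\rho$ at once, with probability $1-\delta$, in terms of

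$$K_\rho=\mathrm{KL}(\rho\|\mu)+\ln(1/\delta).$$

### 2.3 Previous Bounds in RL

PAC-Bayesian analysis of RL goes back to Fard and Pineau (2010) and Fard et al. (2011). Zitouni et al. (2025) work directly with the sample mean $\hat V^{\rm IS}_\theta$ of $WG$. Assuming that the weighted rewards lie in $[0,1]$, their main theorem states that with probability $1-\delta$, for all $\rho$,

$$\mathbb E_\rho V_\theta\ge\mathbb E_\rho\hat V^{\rm IS}_\theta-\sqrt{\frac{\tau_{\min}\sum_{t<H}\gamma^{2t}}{T}\Big(\mathrm{KL}(\rho\|\mu)+\ln\frac{\sqrt2}{\delta}\Big)} .\tag{1}$$

Here $\tau_{\min}$ is the mixing parameter of Paulin (2015). It lies between $1$ and $49/9$ times the number of steps after which any two starting points give laws within $1/4$ in total variation. Also $h/2\le\sum_t\gamma^{2t}\le h$.

Without mixing, confidence bounds for importance sampling scale with the range $h$ of the return (Thomas et al., 2015; Metelli et al., 2018, 2021). Under $\mathbb EW^2\le M$, the best width for one policy has order $h\sqrt{M\ln(1/\delta)/T}$. A recent form of the lower bound appears in *Safe to Switch* (2026). Marginalized and doubly robust estimators can do better, but they need a small state space or accurate estimates of density ratios and value functions (Liu et al., 2018; Xie et al., 2019; Kallus and Uehara, 2022; Mehrabi and Wager, 2024).

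The closest estimator to ours is that of Hu and Wager (2023), which keeps only the most recent likelihood ratios. They assume that the evaluated policy also mixes. They bound each ratio separately, so their variance bound is exponential in the window length. Farias et al. (2022) and Johari et al. (2025) estimate value differences by first-order expansions, whose bias does not vanish with more data.

Memory is known to make evaluation hard under partial observability (Zhang and Jiang, 2025; Jajoo, 2026). Our separation holds in fully observed MDPs, for every estimator, with the same bound on the weights on both sides.

## 3 The Optimal PAC-Bayesian Bound for RL

All proofs are in the appendices.

### 3.1 Problem Setup

We use two assumptions, with a known integer $1\le\tau\le h$ and a known $M\ge1$.

**(A1) Behavior mixing.** For all $t$ with $t+\tau<H$ and all states $x,y$, the laws of $S_{t+\tau}$ under $\pi_b$ given $S_t=x$ and given $S_t=y$ are within $1/4$ in total variation.

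**(A2) Overlap.** $\mathbb EW^2\le M$ for every $\theta\in\Theta$.

Assumption (A2) concerns only trajectories started from the initial distribution. It cannot be replaced by a bound on the weighted rewards.

**Proposition 3.1.** *There are two-state MDPs satisfying (A1) with $\tau=2$, and a stationary policy with $Wr_t\in[0,1]$ for all $t$, such that:*

1. *on one of these MDPs, (1) fails with probability $1/2$ whenever $T$ is odd and $h>68T\ln(\sqrt2/\delta)$;*
2. *for $T\ge\ln(1/\delta)$, no estimator has error at most $\frac h{12}\sqrt{\ln(1/\delta)/T}$ with probability $1-\delta$ on all of them.*

To define optimality, call the spaces, $\pi_b$, the family $(\pi_\theta)$ and the prior a *design*. Fix a budget $\kappa\ge0$ and let $K=\kappa+\ln(1/\delta)$. A *certificate of width $\varepsilon$* is any function $\hat V(\rho)$ of the data and $\rho$ such that, in every MDP satisfying (A1) and (A2),

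$$\Pr\big\{|\hat V(\rho)-\mathbb E_\rho V_\theta|\le\varepsilon\ \text{ for all }\rho\text{ with }\mathrm{KL}(\rho\|\mu)\le\kappa\big\}\ge1-\delta .$$

Equivalently, $\hat V(\rho)-\varepsilon$ is a valid lower bound that is loose by at most $2\varepsilon$. Let $\varepsilon_{\rm mem}$ be the infimum of the widths attainable for every design. Define $\varepsilon_{\rm Markov}$ in the same way over designs whose policies are all Markov.

### 3.2 Main Result

**Theorem 3.2 (Optimal widths).** *Let $4\le\tau\le h$, $M\ge4$ and $T\ge(MK)^2$. Then*

$$\varepsilon_{\rm mem}\asymp\sqrt{\frac{M\tau hK}{T}},\qquad\varepsilon_{\rm Markov}\asymp\sqrt{\frac{\tau h\ln(1/\delta)}{T}}+\sqrt{\frac{M\tau\min\{h,\tau\ln T\}K}{T}} .$$

This follows from the next two theorems, which cover wider ranges of the parameters.

**Theorem 3.3 (Upper bounds).** *Assume (A1), (A2) and $T\ge3$. Let $\hat V_b$ be the average observed return. In each case below there is an estimator $\hat\Delta(\rho)$ such that, with probability at least $1-\delta$, we have $|\hat V_b-V_b|\lesssim\sqrt{\tau h\ln(1/\delta)/T}$ and, simultaneously for all $\rho$:*

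*(a) for arbitrary policies,*

$$|\hat\Delta(\rho)-\mathbb E_\rho\Delta_\theta|\lesssim\sqrt{\frac{M\tau hK_\rho}{T}};$$

*(b) for Markov policies,*

$$|\hat\Delta(\rho)-\mathbb E_\rho\Delta_\theta|\lesssim\tau\sqrt{\frac{M\ln(2hT/\tau)K_\rho}{T}}+\frac{\sqrt{M\tau h}\,K_\rho}{T}.$$

**Theorem 3.4 (Lower bounds).** *Let $4\le\tau\le h$, $M\ge4$ and $T\ge MK$. Then*

$$\varepsilon_{\rm mem}\gtrsim\sqrt{\frac{M\tau hK}{T}},\qquad\varepsilon_{\rm Markov}\gtrsim\sqrt{\frac{\tau h\ln(1/\delta)}{T}}+\sqrt{\frac{M\tau K}{T}\min\Big\{h,\tau\ln\frac{eT}{MK}\Big\}} .$$

*The first bound holds for policies with one bit of memory. Both bounds also hold if (A2) is strengthened to $W\le M$, the first then using a counter in addition to the bit.*

### 3.3 Key Improvements and Discussion

**Horizon dependence.** For policies with memory and constant $M$, the rate in (1) is optimal, although a different estimator is needed to reach it. For Markov policies it can be improved: the coefficient $\tau h$ of the KL term becomes $\tau\min\{h,\tau\ln T\}$. The remaining horizon term is the cost of estimating the single number $V_b$. This is not because the improvements are small. A Markov policy with $\mathbb EW^2\le2$ can have $\Delta_\theta\asymp\sqrt{\tau h}$ (Appendix C.3).

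**Distribution shift.** Take one policy and constant confidence. Up to the logarithm, the optimal squared width is $(\tau h+M\tau^2)/T$ for a Markov policy and $M\tau h/T$ for a policy with memory. The costs of horizon and distribution shift add in the first case and multiply in the second.

**The logarithm.** The effect of an action decays geometrically, but it stays above the noise level for about $\ln T$ mixing times. In a large state space, an estimator must pay for the noise of all these periods. This is so even for policies that differ from $\pi_b$ only in their first action.

## 4 Estimators That Attain the Bounds

Extend each trajectory beyond time $H-1$ with one state, one action and zero reward. *Stage* $i\ge1$ consists of the times $(i-1)\tau\le t<i\tau$. Define

$$X_i=S_{i\tau},\qquad R_i=\frac1\tau\sum_{t\in\text{stage }i}\gamma^tr_t,\qquad W_{s,i}=\prod_{s\tau\le t<i\tau}w_t,\qquad W_i=W_{0,i}.$$

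Our statistics use three independent trajectories $\xi,\xi',\xi''$, and primes indicate which one is meant. The third centers the rewards of the other two: $\tilde R_i=R_i-R_i''$ and $\tilde R_i'=R_i'-R_i''$.

### 4.1 Centered Per-Decision Weights

The first statistic is a centered form of per-decision importance sampling (Precup et al., 2000):

$$Z^{\rm mem}=\sum_{i\ge1}(W_i-1)\tilde R_i .$$

**Proposition 4.1.** *Under (A1) and (A2), $\tau Z^{\rm mem}$ has mean $\Delta_\theta$ and second moment $\lesssim M\tau h$. In particular, $|\Delta_\theta|\lesssim\sqrt{M\tau h}$.*

### 4.2 Damped Traces

For a Markov policy we would like to discard old likelihood ratios. Our assumptions do not allow this directly. The behavior chain may be in a state that the evaluated policy never visits. From there the evaluated policy need not mix, and its weights may explode.

We therefore damp the ratios. Let $\beta_t=\mathbb E[\sqrt{w_t}\mid S_t]$, which can be computed from the two policies, and put

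$$c_t=\frac{(2\beta_t-1)_+}{5-4\beta_t}\,(2\sqrt{w_t}-1)_+,\qquad C_{s,i}=\prod_{s\tau\le t<i\tau}c_t .\tag{2}$$

As in Retrace (Munos et al., 2016), $0\le c_t\le w_t$. The choice (2) has second moment at most one, and the mass it loses is bounded by a multiple of the KL divergence between the policies. The usual choice $\min\{1,w_t\}$ loses their total variation distance, which is too much for our analysis.

### 4.3 Replacing the Old Weight

Let $\Lambda=2h/\tau$ and $k=\lceil32\ln(\Lambda T)\rceil$. *Window* $j\ge1$ is given by the stage indices

$$(s,u,v)=\big((j-1)k,\ jk,\ (j+1)k\big).$$

Within it, write $C_i=C_{s,i}$ and $Y_i=W_{s,i}-C_i\ge0$. For a sequence $\omega$, put

$$U[\omega]=\sum_{i=u+1}^v\omega_i\tilde R_i,\qquad U'[\omega]=\sum_{i=u+1}^v\omega_i\tilde R_i' .$$

Stages $u+1,\dots,v$ contribute $\mathbb E[W_sU[Y]]+\mathbb E[W_sU[C]]$ to $\Delta_\theta/\tau$. The first part is cheap to estimate, because $W_sY$ is small unless the second moment of the weight grows inside the window. For the second part, we prove that the damped dynamics forget their initial law up to a scalar:

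$$\mathbb E\big[W_sU[C]\big]\,\mathbb E[C_u]\approx\mathbb E[W_sC_u]\,\mathbb E\big[U[C]\big].$$

This leads to $Z^{\rm Markov}=\sum_{j\ge0}Z_j$, where $Z_0=\sum_{i\le k}(W_i-1)\tilde R_i$ and

$$Z_j=W_s\Big\{U[Y]+(1-C_u')\,U[C]-Y_u\,U'[C']\Big\}+U'[C'-1],\qquad j\ge1.\tag{3}$$

Only finitely many terms are nonzero. Every term that keeps the old weight $W_s$ contains a damping loss, either $Y$ or $1-C'_u$.

**Proposition 4.2.** *Under (A1) and (A2), for a Markov policy,*

$$|\mathbb E[\tau Z^{\rm Markov}]-\Delta_\theta|\le2\tau/T,\qquad\operatorname{Var}(\tau Z^{\rm Markov})\lesssim M\tau^2k .$$

To obtain a certificate, we split the data into triples, apply the robust mean estimator of Catoni (2012) for each $\theta$, and average over $\rho$ (Lemma A.3).

## 5 Hard Instances

In the two main constructions, the evaluated policy begins with an action that $\pi_b$ takes with probability $2/M$. Only about $T/M$ trajectories show its consequences.

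**One bit of memory.** The rare action reveals a slightly biased coin, which the environment then forgets. The policy remembers it and tilts all later actions in its direction. A tilt of size $\sqrt{\tau/h}$ per mixing time costs only a constant factor in $\mathbb EW^2$, yet moves the return by $\sqrt{\tau h}$. The uncertainty about the coin is amplified by this amount.

**A hidden delayed effect.** The rare action starts a hidden signal that survives each period with probability $1/2$. If it ends in period $j$, it biases that period's reward by $\pm\epsilon2^j$. Each of about $\ln(1/\epsilon)$ periods therefore has the same average bias $\pm\epsilon$, although the chain mixes quickly. We make the process a fully observed MDP by encoding the signal in random labels that almost never repeat. This device is familiar from lower bounds for rich observations (Krishnamurthy et al., 2016; Foster et al., 2022).

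## 6 Conclusion

We found the optimal width of PAC-Bayesian certificates based on behavior mixing and a second-moment bound on the weights. With memory, the complexity term must scale as $\sqrt{\tau h}$. For Markov policies it scales as $\tau\sqrt{\ln T}$ at long horizons, and no estimator does better.

Some limitations remain. The certificates require known bounds $\tau$ and $M$, and a moderate $M$ confines $\Theta$ to a trust region around $\pi_b$. We have not optimized constants and make no numerical claims. The instances for Theorem 3.4 are time-inhomogeneous, as the setting of (1) allows. For $MK\le T<(MK)^2$, our Markov bounds differ in the argument of the logarithm and in the last term of Theorem 3.3(b).

## Impact Statement

This work is theoretical. Proposition 3.1 matters to anyone who would use (1) as an off-policy deployment guarantee.

## References

- Catoni, O. (2012). Challenging the empirical mean and empirical variance: a deviation study. *Ann. Inst. H. Poincaré Probab. Statist.*
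- Dobrushin, R. (1956). Central limit theorem for nonstationary Markov chains. *Theory Probab. Appl.*
- Fard, M. M., Pineau, J. (2010). PAC-Bayesian model selection for reinforcement learning. *NeurIPS.*
- Fard, M. M., Pineau, J., Szepesvári, C. (2011). PAC-Bayesian policy evaluation for reinforcement learning. *UAI.*
- Farias, V., Li, A., Peng, T., Zheng, A. (2022). Markovian interference in experiments. *NeurIPS.*
- Foster, D., Krishnamurthy, A., Simchi-Levi, D., Xu, Y. (2022). Offline reinforcement learning: fundamental barriers for value function approximation. *COLT.*
- Garsia, A. (1973). *Martingale Inequalities.* Benjamin.
- Gordin, M. (1969). The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR.*
- Hu, Y., Wager, S. (2023). Off-policy evaluation in partially observed Markov decision processes under sequential ignorability. *Ann. Statist.*
- Jajoo, P. (2026). Exponential hardness of off-policy evaluation under history-dependent logging. arXiv:2609.19135.
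- Johari, R., Peng, T., Xing, W. (2025). Estimation of treatment effects under nonstationarity via the truncated policy gradient estimator. arXiv:2506.05308.
- Kallus, N., Uehara, M. (2022). Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Oper. Res.*
- Karlin, S., McGregor, J. (1959). Coincidence probabilities. *Pacific J. Math.*
- Krishnamurthy, A., Agarwal, A., Langford, J. (2016). PAC reinforcement learning with rich observations. *NeurIPS.*
- Liu, Q., Li, L., Tang, Z., Zhou, D. (2018). Breaking the curse of horizon: infinite-horizon off-policy estimation. *NeurIPS.*
- McAllester, D. (1999). Some PAC-Bayesian theorems. *Mach. Learn.*
- Mehrabi, M., Wager, S. (2024). Off-policy evaluation in Markov decision processes under weak distributional overlap. arXiv:2402.08201.
- Metelli, A. M., Papini, M., Faccio, F., Restelli, M. (2018). Policy optimization via importance sampling. *NeurIPS.*
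- Metelli, A. M., Russo, A., Restelli, M. (2021). Subgaussian and differentiable importance sampling for off-policy evaluation and learning. *NeurIPS.*
- Munos, R., Stepleton, T., Harutyunyan, A., Bellemare, M. (2016). Safe and efficient off-policy reinforcement learning. *NeurIPS.*
- Paulin, D. (2015). Concentration inequalities for Markov chains by Marton couplings and spectral methods. *Electron. J. Probab.*
- Precup, D., Sutton, R., Singh, S. (2000). Eligibility traces for off-policy policy evaluation. *ICML.*
- *Safe to Switch: Target-Covered Off-Policy Evaluation via Policy Replacement* (2026). arXiv:2612.28655.
- Thomas, P., Theocharous, G., Ghavamzadeh, M. (2015). High-confidence off-policy evaluation. *AAAI.*
- Tsybakov, A. (2009). *Introduction to Nonparametric Estimation.* Springer.
- Xie, T., Ma, Y., Wang, Y.-X. (2019). Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *NeurIPS.*
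- Zhang, Y., Jiang, N. (2025). Statistical tractability of off-policy evaluation of history-dependent policies in POMDPs. arXiv:2503.01134.
- Zitouni, A., Hennequin, M., Agoun, J., Horache, R., Kabachi, N., Rivasplata, O. (2025). PAC-Bayesian reinforcement learning trains generalizable policies. arXiv:2510.10544; *ICML 2026.*

## A Mathematical Tools

The first two lemmas are standard. For the second, see Tsybakov (2009, Chapter 2).

**Lemma A.1 (Change of measure).** *For bounded measurable $f$, $\mathbb E_\rho f\le\mathrm{KL}(\rho\|\mu)+\ln\mathbb E_\mu e^f$.*

**Lemma A.2 (Testing).** *We have $\mathrm{TV}(P,Q)\le\sqrt{\mathrm{KL}(P\|Q)/2}$. The two error probabilities of any test between $P$ and $Q$ sum to at least $\max\{1-\mathrm{TV}(P,Q),\ \frac12e^{-\mathrm{KL}(P\|Q)}\}$.*

Since $\delta\le1/16$, it follows that

$$\mathrm{KL}(P\|Q)\le\tfrac14\ln(1/\delta)\ \Longrightarrow\ \text{the two errors sum to at least }4\delta.\tag{4}$$

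If $P_\pm$ have densities $1\pm f$ with respect to $P$, where $|f|\le1/2$, then

$$\mathrm{KL}(P_\pm\|P_\mp)\le\chi^2(P_\pm\|P_\mp)\le8\,\mathbb E_Pf^2.\tag{5}$$

**Lemma A.3 (From variance to a certificate).** *For each $\theta$, let $Z_\theta$ be a function of an observation, with mean $\zeta_\theta\in[-B,B]$ and variance at most $\sigma^2$. From $B$, $\sigma$ and $N$ i.i.d. observations one can compute $\hat\zeta(\rho)\in[-B,B]$ such that, with probability at least $1-\delta/2$, for all $\rho$,*

$$|\hat\zeta(\rho)-\mathbb E_\rho\zeta_\theta|\lesssim\sigma\sqrt{K_\rho/N}+BK_\rho/N .$$

*Proof.* Following Catoni (2012), let $\psi(x)=\operatorname{sign}(x)\ln(1+|x|+x^2/2)$. This function is odd and strictly increasing, and $e^{\psi(x)}\le1+x+x^2/2$. For an integer $n\ge1$ put

$$\lambda=\min\{\sigma^{-1}\sqrt{n/N},\ 1/(2B)\}.$$

Let $\hat\zeta_{\theta,n}$ be the root $z$ of $\sum_{l\le N}\psi(\lambda(Z^{(l)}_\theta-z))=0$, projected onto $[-B,B]$.

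Let $0<x\le2B$. If $\hat\zeta_{\theta,n}\ge\zeta_\theta+x$, the sum is nonnegative at $z=\zeta_\theta+x$. By the exponential Markov inequality and $\lambda x\le1$, this has probability at most

$$\exp\big(-N\lambda x+N\lambda^2(\sigma^2+x^2)/2\big)\le e^{n/2}e^{-N\lambda x/2}.$$

The lower tail is symmetric, and errors above $2B$ are impossible. Integrating the tails gives

$$\mathbb E\exp\big(N\lambda|\hat\zeta_{\theta,n}-\zeta_\theta|/4\big)\le1+2e^{n/2}\le e^{2n}.$$

Average over $\mu$, then apply Markov's inequality and Lemma A.1. With probability at least $1-e^{-n}$, every $\rho$ with $\mathrm{KL}(\rho\|\mu)\le n$ satisfies $\mathbb E_\rho|\hat\zeta_{\theta,n}-\zeta_\theta|\le16n/(N\lambda)$.

A union bound over $n\ge\ln(4/\delta)$ costs at most $\delta/2$. Take $\hat\zeta(\rho)=\mathbb E_\rho\hat\zeta_{\theta,n}$ with $n=\lceil\mathrm{KL}(\rho\|\mu)+\ln(4/\delta)\rceil\le2K_\rho$. ∎

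## B Derivation of the Upper Bounds

Let $\mathcal F_i$ be generated by the three trajectories up to and including their states at time $i\tau$. Write $\mathbb E_i=\mathbb E[\,\cdot\mid\mathcal F_i]$ and $\partial\omega_i=\omega_i-\omega_{i-1}$. The trajectories remain independent given $\mathcal F_i$. The sequence $W_i$ is a martingale, so $m_i=\mathbb EW_i^2$ is nondecreasing, with $m_0=1$ and $m_i\le M$.

Put $\alpha_i=\gamma^{(i-1)\tau}\mathbf 1\{(i-1)\tau<H\}$. Then $0\le R_i\le\alpha_i\le1$ and $\sum_i\alpha_i\le1+h/\tau\le\Lambda$.

### B.1 Centered Rewards

By (A1), each stage contracts the oscillation of a function of the state by a factor $1/4$. Hence, for $i\le v$,

$$\mathbb E_i\sum_{l=i}^vR_l\ \text{ lies in a deterministic interval of length at most }\ \alpha_i\Big(1+\sum_{n\ge0}4^{-n}\Big)\le3\alpha_i .\tag{6}$$

**Lemma B.1.** *Let $s\le u<v$ be any stage indices, and let $\omega$ be adapted and square integrable. Then $U=\sum_{i=u+1}^v\omega_i\tilde R_i$ satisfies*

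$$\mathbb E_sU^2\lesssim\Big(\sum_{i=u+1}^v\alpha_i^2\Big)\Big(\max_{u\le i\le v}\mathbb E_s\omega_i^2+\sum_{i=u+1}^v\mathbb E_s(\partial\omega_i)^2\Big),$$

$$|\mathbb E_sU|\le3\alpha_{u+1}\Big(\mathbb E_s|\omega_u|+\sum_{i=u+1}^v\mathbb E_s|\partial\omega_i|\Big).$$

*The same holds with $\tilde R'$ in place of $\tilde R$.*

*Proof.* We use a martingale decomposition in the manner of Gordin (1969). Let $g_i=\mathbb E_i\sum_{l=i}^v\tilde R_l$ and $g_{v+1}=0$. Then $|g_i|\le3\alpha_i$ by (6), and $\tilde R_i=g_i-\mathbb E_ig_{i+1}$. Summation by parts gives

$$U=\omega_u\mathbb E_ug_{u+1}+\sum_{i=u+1}^v\omega_{i-1}(g_i-\mathbb E_{i-1}g_i)+\sum_{i=u+1}^vg_i\,\partial\omega_i .$$

The middle sum consists of martingale differences. Their orthogonality, together with Cauchy–Schwarz on the last sum, gives the first bound. Their zero mean gives the second. ∎

*Proof of Proposition 4.1.* We have $\mathbb E\tilde R_i=0$ and $\mathbb E[W_i\tilde R_i]=\mathbb E[WR_i]-\mathbb ER_i$, which gives the mean. Apply Lemma B.1 with $s=u=0$, $v=\lceil H/\tau\rceil$ and the martingale $\omega_i=W_i-1$. Both terms in its second factor equal $\mathbb E_0(W-1)^2$. Thus $\mathbb E(Z^{\rm mem})^2\lesssim\Lambda M$. ∎

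The same argument with $v=k$ gives $\mathbb EZ_0^2\lesssim kM$.

### B.2 Properties of the Traces

In Sections B.2–B.5 the policy is Markov. Write $\bar c_t=\mathbb E[c_t\mid S_t]$ and $\mathrm{kl}_t=\mathbb E[w_t\ln w_t\mid S_t]$.

**Lemma B.2.** *We have $0\le c_t\le w_t$, $\ \mathbb E[c_t^2\mid S_t]\le\bar c_t\le1$, and $1-\bar c_t\le4\,\mathrm{kl}_t$.*

*Proof.* Condition on $S_t$ and drop the index. Write $c=\lambda y$, with $y=(2\sqrt w-1)_+\le w$ and $\lambda=(2\beta-1)_+/(5-4\beta)\le1$. This gives $c\le w$ and $\bar c\le1$.

We have $\mathbb Ey\ge(2\beta-1)_+$ and $\mathbb Ey^2\le\mathbb E(2\sqrt w-1)^2=5-4\beta$. Therefore $\mathbb Ec^2\le\lambda(2\beta-1)_+\le\bar c$.

With $\eta=1-\beta$, we also get $\bar c\ge(1-2\eta)_+^2/(1+4\eta)\ge1-8\eta$. Jensen's inequality under the evaluated policy gives $\mathrm{kl}\ge-2\ln\beta\ge2\eta$. ∎

For a window $(s,u,v)$, define three functions of $X_s$:

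$$\phi=1-\mathbb E_sC_v\in[0,1],\qquad D=\mathbb E_s[W_{s,v}\ln W_{s,v}],\qquad\chi=\mathbb E_sW_{s,v}^2-1 .$$

The last two are almost surely finite on $\{W_s>0\}$. Every term of (3) that involves $Y$ is multiplied by $W_s$, so bounds on $Y$ are needed only on this event. We use the convention $0\cdot\infty=0$. Note that $\mathbb E[W_s^2\chi]=m_v-m_s$.

**Lemma B.3.** *For $s\le i\le v$, with sums over $u<l\le v$:*

1. *$\phi\le4D\le4\chi$;*
2. *$\mathbb E_sC_i^2\le1$, $\ \mathbb E_s(C_i-1)^2\le2\phi$, and $\sum_l\mathbb E_s(\partial C_l)^2\le12\phi$;*
3. *$0\le\mathbb E_sY_i=\mathbb E_s(1-C_i)\le\phi$, and $\mathbb E_sY_i^2+\sum_l\mathbb E_s(\partial Y_l)^2\lesssim\chi$;*
4. *$\sum_l\mathbb E_s|\partial Y_l|\lesssim\sqrt k\,D$.*

*Proof.* Let $\Pi_t=\prod_{s\tau\le t'<t}c_{t'}$ and $b_t=\Pi_t(1-\bar c_t)\ge0$. Sums over $t$ run over $s\tau\le t<v\tau$.

(1) Telescoping gives $\phi=\sum_t\mathbb E_sb_t$. By Lemma B.2, $b_t\le4\,\mathrm{kl}_t\prod_{s\tau\le t'<t}w_{t'}$. The chain rule for KL then gives $\phi\le4D$. Finally, $D\le\chi$ because $x\ln x\le x^2-x$.

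(2) By Lemma B.2, both $\Pi_t$ and $\Pi_t^2$ are supermartingales. Hence $\mathbb E_sC_i\ge1-\phi$ and $\mathbb E_sC_i^2\le1$, which gives the first two claims. For the third, Lemma B.2 also gives

$$\Sigma:=\sum_t\mathbb E_s[\Pi_tb_t]\le\sum_t\mathbb E_s[\Pi_t^2-\Pi_{t+1}^2]=1-\mathbb E_sC_v^2\le1-(1-\phi)^2\le2\phi .$$

Decompose $\Pi_{t+1}-\Pi_t=\Pi_t(c_t-\bar c_t)-b_t$. The first terms are martingale differences. Since $\operatorname{Var}(c_t\mid S_t)\le1-\bar c_t$, their total variance is at most $\Sigma$.

Given the history up to $S_t$, the mean of $\sum_{t'\ge t}b_{t'}$ is at most $\Pi_t$. Therefore

$$\mathbb E_s\Big(\sum_tb_t\Big)^2\le2\sum_t\mathbb E_s\Big[b_t\sum_{t'\ge t}b_{t'}\Big]\le2\Sigma .$$

Grouping times into stages and using $b_t\ge0$ gives $\sum_l\mathbb E_s(\partial C_l)^2\le2\Sigma+4\Sigma\le12\phi$.

(3) Write $Y_i=(W_{s,i}-1)-(C_i-1)$. The martingale $W_{s,i}-1$ has mean zero and total variance $\chi$. Now use (1) and (2).

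(4) We have

$$\partial Y_l=Y_{l-1}(W_{l-1,l}-1)+C_{l-1}(W_{l-1,l}-C_{l-1,l}).$$

The first terms have mean zero. The second terms are nonnegative, so their total mean is $\mathbb E_s(Y_v-Y_u)\le\phi\le4D$.

Let $d_l=\mathbb E_{l-1}[W_{l-1,l}\ln W_{l-1,l}]$. Pinsker's inequality gives $\mathbb E_{l-1}|W_{l-1,l}-1|\le\sqrt{2d_l}$. By Cauchy–Schwarz, $Y_{l-1}\le W_{s,l-1}$ and the chain rule,

$$\sum_l\mathbb E_s\big[Y_{l-1}\sqrt{2d_l}\big]\le\Big(\sum_l\mathbb E_sY_{l-1}\Big)^{1/2}\Big(2\sum_l\mathbb E_s[W_{s,l-1}d_l]\Big)^{1/2}\le\sqrt{2k\phi D}\le\sqrt{8k}\,D .\qquad∎$$

### B.3 The Bias

Define the sub-Markov kernel $Q_i(x,A)=\mathbb E[C_{i-1,i}\mathbf 1\{X_i\in A\}\mid X_{i-1}=x]$. The next lemma combines the contraction argument of Dobrushin (1956) with a cancellation of the kind used by Karlin and McGregor (1959).

**Lemma B.4.** *If $\Psi$ is bounded and antisymmetric, meaning $\Psi(x,y)=-\Psi(y,x)$, then $(Q_i\otimes Q_i)\Psi$ is antisymmetric and has supremum norm at most $\frac{31}{32}\|\Psi\|_\infty$.*

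*Proof.* Antisymmetry follows by exchanging the variables. Fix $x,y$. Let $q_x,q_y\le1$ be the masses of $Q_i(x,\cdot)$ and $Q_i(y,\cdot)$, and let $\nu$ be the minimum of these two measures, with mass $|\nu|$. The integral of $\Psi$ against $\nu\otimes\nu$ vanishes, so

$$|(Q_i\otimes Q_i)\Psi(x,y)|\le(q_xq_y-|\nu|^2)\|\Psi\|_\infty .$$

If $\min\{q_x,q_y\}\le31/32$, we are done. Otherwise, since $C_{i-1,i}$ has conditional second moment at most one,

$$\mathbb E[(1-C_{i-1,i})_+\mid X_{i-1}=x]\le\sqrt{2(1-q_x)}\le1/4,$$

and likewise for $y$. So each of the two measures dominates the corresponding behavior law minus a measure of mass at most $1/4$. By (A1), the two behavior laws share mass at least $3/4$. Hence $|\nu|\ge1/4$ and $q_xq_y-|\nu|^2\le15/16$. ∎

By independence, $\mathbb EU'[1]=0$ and $\mathbb E[W_sY_u]=1-\mathbb E[W_sC_u]$, definition (3) gives

$$\mathbb EZ_j-\sum_{i=u+1}^v\mathbb E[W_i\tilde R_i]=\mathbb E[W_sC_u]\,\mathbb E\big[U[C]\big]-\mathbb E\big[W_sU[C]\big]\,\mathbb E[C_u].\tag{7}$$

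Let

$$f(x)=\mathbb E\Big[\sum_{i=u+1}^vC_{u,i}(R_i-\mathbb ER_i)\ \Big|\ X_u=x\Big],\qquad\text{so that}\quad|f|\le\sum_{i=u+1}^v\alpha_i .$$

Let $Q=Q_{s+1}\cdots Q_u$, and let $\nu_\theta$ and $\nu_b$ be the laws of $X_s$ under the two policies. Since $c_t$ depends only on $(t,S_t,A_t)$, the Markov property shows that the right side of (7) equals

$$(\nu_\theta Q1)(\nu_bQf)-(\nu_\theta Qf)(\nu_bQ1)=(\nu_\theta\otimes\nu_b)(Q\otimes Q)\Psi,\qquad\Psi(x,y)=f(y)-f(x).$$

Apply Lemma B.4 $k$ times and sum over $j$. The term $Z_0$ has no bias, so

$$|\mathbb EZ^{\rm Markov}-\Delta_\theta/\tau|\le2\Lambda e^{-k/32}\le2/T .$$

### B.4 The Total Damping Is Bounded

We now attach the window index $j$ to $s,v,\phi,D$. Put $a_j=\alpha_{jk+1}$ and $\bar\phi_j=\mathbb E\phi_j$. Note that $\sum_ja_j\le\Lambda\le4^k$.

**Lemma B.5.** *$\sum_{j\ge1}a_j\sqrt{m_{s_j}}\,\bar\phi_j\le76\sqrt M$.*

*Proof.* Fix a window and let $p=\max\{s-k,0\}$. We claim that

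$$\bar\phi\le8(m_v/m_p-1)+4^{-k}.\tag{8}$$

For $j=1$ we have $p=s=0$, and (8) follows from $\phi\le4\chi$.

For $j\ge2$, (A1) gives $\bar\phi\le\mathbb E_p\phi+4^{-k}$. Since $1\le2x^2+2(x-1)^2$ for every $x$, and $\phi\le\min\{1,4\chi\}$,

$$\mathbb E_p\phi\le8\,\mathbb E_p[W_{p,s}^2\chi]+2\,\mathbb E_p(W_{p,s}-1)^2\le8\,(\mathbb E_pW_{p,v}^2-1).$$

Multiplying by $W_p^2$ and taking expectations proves (8).

For $x\ge1$ we have $\min\{1,8(x^2-1)\}\le24(x-1)$. Taking $x=\sqrt{m_v/m_p}$ and using $\bar\phi\le1$ gives

$$\sqrt{m_s}\,\bar\phi\le(\sqrt{m_s}-\sqrt{m_p})+\sqrt{m_p}\,\bar\phi\le25(\sqrt{m_v}-\sqrt{m_p})+4^{-k}\sqrt M .$$

Each stage lies in at most three of the intervals $(p,v]$. Multiply by $a_j\le1$ and sum. ∎

**Lemma B.6.** *$\big\|\sum_{j\ge1}W_{s_j}D_j\big\|_2\lesssim\sqrt M$.*

*Proof.* We use the energy argument of Garsia (1973). It suffices to sum over indices $j$ of one parity, and all sums below are so restricted. With $\Phi(x)=x\ln x$,

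$$n_j:=W_{s_j}D_j=\mathbb E_{s_j}\Phi(W_{s_{j+2}})-\Phi(W_{s_j})\ge0 .$$

Write $s=s_j$, and put $L=W/W_s$ on $\{W_s>0\}$. Telescoping, Jensen's inequality under the law tilted by $L$, and $3\ln x\le2x$ give

$$\mathbb E_s\sum_{j'\ge j}n_{j'}=W_s\,\mathbb E_s[L\ln L]\le2W_s\ln\mathbb E_sL^{3/2}\le2(\mathbb E_sW^{3/2})^{2/3}\le2\,\Xi,$$

where $\Xi=\sup_i(\mathbb E_iW^{3/2})^{2/3}$. On $\{W_s=0\}$ the left side is zero. Doob's maximal inequality in $L^{4/3}$ gives $\mathbb E\,\Xi^2\le4^{4/3}M$.

The sum $\mathcal N=\sum_jn_j$ has finitely many nonzero terms, each at most $2\Xi$, so it is square integrable. Finally,

$$\mathbb E\mathcal N^2\le2\sum_j\mathbb E\Big[n_j\sum_{j'\ge j}n_{j'}\Big]\le4\,\mathbb E[\mathcal N\,\Xi],$$

and Cauchy–Schwarz gives $\|\mathcal N\|_2\le4\|\Xi\|_2$. ∎

### B.5 The Variance

Write $\phi'=\phi(X'_s)$. In window $j$, Lemmas B.1 and B.3 give

$$\mathbb E_sU[Y]^2\lesssim ka_j^2\chi,\qquad|\mathbb E_sU[Y]|\lesssim\sqrt k\,a_jD,$$

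$$\mathbb E_sU[C]^2+\mathbb E_sU'[C']^2\lesssim ka_j^2,\qquad\mathbb E_sU'[C'-1]^2\lesssim ka_j^2\phi'.$$

In each of the products $(1-C_u')U[C]$ and $Y_uU'[C']$, the factors use disjoint sets of trajectories. They are therefore independent given $\mathcal F_s$. Using Lemma B.3 again, we obtain

$$\mathbb E_sZ_j^2\lesssim ka_j^2\big(W_s^2\chi+W_s^2\phi'+\phi'\big),\qquad|\mathbb E_sZ_j-f_j|\lesssim\sqrt k\,a_jW_s(D+\phi').\tag{9}$$

Here $f_j=\mathbb E_sU'[C'-1]$ is a function of $(X_s',X_s'')$, and $f_j^2\lesssim ka_j^2\phi'$.

*Fluctuations within windows.* The variable $Z_j$ is $\mathcal F_{s_{j+2}}$-measurable. So the differences $Z_j-\mathbb E_{s_j}Z_j$ with $j$ of one parity are orthogonal. By (9), the independence of $W_s$ and $\phi'$, and Lemma B.5,

$$\Big\|\sum_{j\ge1}(Z_j-\mathbb E_{s_j}Z_j)\Big\|_2^2\lesssim k\sum_j(m_{v_j}-m_{s_j})+k\sum_ja_jm_{s_j}\bar\phi_j\lesssim kM .\tag{10}$$

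*Conditional means.* Let $F_j$ be any function of $(X'_{s_j},X''_{s_j})$ with $|F_j|\le Ba_j$. The variables $F_1-\mathbb EF_1$ and $F_j-\mathbb E_{s_{j-1}}F_j$, $j\ge2$, are orthogonal. By (A1) applied to both chains, $|\mathbb E_{s_{j-1}}F_j-\mathbb EF_j|\le4Ba_j4^{-k}$. Hence

$$\Big\|\sum_j(F_j-\mathbb EF_j)\Big\|_2\le\Big(\sum_j\mathbb EF_j^2\Big)^{1/2}+4B .\tag{11}$$

First take $F_j=f_j$, for which $B\lesssim\sqrt k$. Then (11) and Lemma B.5 give $\operatorname{Var}(\sum_jf_j)\lesssim kM$.

Next take $F_j=a_j\sqrt{m_{s_j}}\,\phi_j'$, with $B=\sqrt M$. Lemma B.5 gives $\sum_j\mathbb EF_j\lesssim\sqrt M$ and $\sum_j\mathbb EF_j^2\lesssim M$. Minkowski's inequality conditionally on $\xi'$, followed by (11), yields

$$\Big\|\sum_ja_jW_{s_j}\phi_j'\Big\|_2\le\Big\|\sum_jF_j\Big\|_2\lesssim\sqrt M .$$

With (9) and Lemma B.6, this gives $\|\sum_j(\mathbb E_{s_j}Z_j-f_j)\|_2\lesssim\sqrt{kM}$.

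Combining these bounds with (10) and $\mathbb EZ_0^2\lesssim kM$ gives $\operatorname{Var}Z^{\rm Markov}\lesssim kM$. Together with Section B.3, this proves Proposition 4.2. ∎

### B.6 High-Probability Bounds

*Proof of Theorem 3.3.* By (6), the martingale $\mathbb EG,\mathbb E_1G,\mathbb E_2G,\dots$ has $i$-th increment at most $3\tau\alpha_i$ in absolute value. The squares of these bounds sum to at most $18\tau h$. The Azuma–Hoeffding inequality over the $T$ trajectories gives the claim for $\hat V_b$, with failure probability $\delta/2$.

Apply Lemma A.3 to $N=\lfloor T/3\rfloor$ triples. Propositions 4.1 and 4.2 allow $B\asymp\sqrt{M\tau h}$ for both statistics.

For (a), use $\tau Z^{\rm mem}$ with $\sigma=B$. The term $BK_\rho/N$ is dominated when $K_\rho\le N$. When $K_\rho>N$, use the fact that the error never exceeds $2B$.

For (b), use $\tau Z^{\rm Markov}$ with $\sigma\asymp\tau\sqrt{Mk}$. The bias $2\tau/T$ is absorbed by the last term. ∎

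*Proof of Theorem 3.2, given Theorem 3.4.* Since $T\ge(MK)^2$, we have $\ln(eT/(MK))\ge\frac12\ln T$. This gives the lower bounds.

For the upper bounds, take $\hat V(\rho)=\hat V_b+\hat\Delta(\rho)$. Theorem 3.3(a) covers $\varepsilon_{\rm mem}$, and also $\varepsilon_{\rm Markov}$ when $h\le\tau\ln T$. Otherwise use Theorem 3.3(b). Its last term is at most $\sqrt{\tau h/T}$, because $MK^2\le T$. In its first term, the inequality $x\ln y\le x\ln x+y$ gives

$$\tau^2MK\ln(h/\tau)\le\tau^2MK\ln T+\tau h .\qquad∎$$

## C Derivation of the Lower Bounds

### C.1 Slots and the On-Policy Term

Put $\ell=\lfloor\tau/4\rfloor\ge\tau/8$ and $J=\lfloor h/(2\ell)\rfloor\ge2$. Then $h/4\le J\ell\le h/2<H$. *Slot* $j\le J$ consists of the times $(j-1)\ell+1,\dots,j\ell$. At all these times, $\gamma^t\ge1-t/h\ge1/2$.

In every instance, each slot in use carries a sign $x_j\in\{\pm1\}$ and pays $(1+x_j)/2$ at each of its steps. All other rewards are zero, and there is a single state after the last slot in use. Thus

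$$G=\text{const}+\sum_j\Gamma_jx_j,\qquad\Gamma_j\ge\ell/4.\tag{12}$$

The on-policy term comes from a standard two-point argument. Take a single action, and let the state in slot $j$ be $x_j$. Draw the signs independently, all with mean $\epsilon$ or all with mean $-\epsilon$, where $\epsilon^2=\ln(1/\delta)/(32TJ)$. Both (A1) and (A2) hold.

By (5), the two data laws have KL divergence at most $\frac14\ln(1/\delta)$. By (4) and (12), every certificate has width at least $\epsilon\ell J/4\gtrsim\sqrt{\tau h\ln(1/\delta)/T}$.

### C.2 A Reduction

The other instances share their first step. The initial state $i$ is uniform on $\{1,\dots,d\}$. The behavior policy plays $a=+1$ and $a=-1$ with probability $2/M$ each, and $a=0$ otherwise. The unknown parameter is $\sigma\in\{\pm1\}^d$, and the rest of the observation has a law $P_z$ that depends only on $z=a\sigma_i$. Policy $\theta\in\{\pm1\}^d$ plays $\theta_i$, so $w_0\le M/2$ and $\mathbb Ew_0^2=M/2$.

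If $\kappa\ge\ln(1/\delta)$, take $d=\lfloor\kappa\rfloor$ and the uniform prior. Otherwise take $d=1$ and the prior concentrated at $\theta=1$.

**Lemma C.1.** *Suppose that $\mathrm{KL}(P_{\pm1}\|P_{\mp1})\le MK/(32T)$ and $V_\theta=v_0+g\langle\theta,\sigma\rangle/d$, for constants $v_0$ and $g>0$. Then no rule, even a randomized one, has width less than $g/8$ with failure probability at most $3\delta/2$ for every $\sigma$.*

*Proof.* Flipping one coordinate of $\sigma$ changes the data law by a KL divergence of at most

$$T\cdot\frac{4}{Md}\cdot\frac{MK}{32T}=\frac K{8d}.$$

Suppose that $\kappa<\ln(1/\delta)$. The divergence is then at most $\frac14\ln(1/\delta)$. A rule of width less than $g$ would identify $\sigma$ with errors summing to at most $3\delta$, contradicting (4).

Suppose that $\kappa\ge\ln(1/\delta)$. Then $K\le2\kappa\le4d$, so neighboring data laws are within $1/2$ in total variation. By Lemma A.2, under a uniform $\sigma$, any estimator gets each coordinate wrong with probability at least $1/4$.

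Every point mass has KL divergence $d\ln2\le\kappa$ from the prior. Let $\hat\sigma$ maximize the estimated value over point masses. When the rule succeeds, $V_\sigma-V_{\hat\sigma}<g/4$, so fewer than $d/8$ coordinates of $\hat\sigma$ are wrong. The expected fraction of wrong coordinates is then at most $1/8+3\delta/2<1/4$, a contradiction. ∎

### C.3 One Bit of Memory

Let $\epsilon^2=MK/(256T)$. The state at time $1$ is a sign $y$ with mean $z\epsilon$. At the first step of each later slot there is a single state. At the first step of every slot the agent chooses $x_j$, which is then held as the state for the rest of the slot. The behavior policy chooses uniformly.

Any $\tau$ consecutive positive times include a time with a single state, so (A1) holds. Only $y$ carries information about $z$, so (5) gives $\mathrm{KL}(P_{\pm1}\|P_{\mp1})\le8\epsilon^2=MK/(32T)$.

Every evaluated policy remembers $y$ and draws the $x_j$ independently with mean $y/(2\sqrt J)$. Then

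$$\mathbb EW^2=\frac M2\Big(1+\frac1{4J}\Big)^J\le M,\qquad g=\frac{\epsilon}{2\sqrt J}\sum_j\Gamma_j\ge\frac{\epsilon\ell\sqrt J}{8}\gtrsim\sqrt{\frac{M\tau hK}{T}} .$$

Lemma C.1 gives the bound on $\varepsilon_{\rm mem}$.

To obtain $W\le M$, use only $J'$ slots, where $J'\in\{J-1,J\}$ is odd. Let the policy draw the signs uniformly subject to $y\sum_jx_j>0$. It can do so sequentially by storing $y$ and the running sum. This multiplies the weight by at most $2$.

The absolute value of a sum of $J'$ fair signs has mean at least $\sqrt{J'/3}$, by Hölder's inequality applied to its second and fourth moments. By symmetry, $\mathbb E_\theta[x_j\mid y]$ equals $y$ times a constant that is at least $1/\sqrt{3J'}$. The same order of $g$ results.

The example mentioned in Section 3.3 follows $\pi_b$ at time $0$ and draws every $x_j$ with mean $1/(2\sqrt J)$. It is Markov, with $\mathbb EW^2\le e^{1/4}$ and $\Delta\ge\ell\sqrt J/8\gtrsim\sqrt{\tau h}$.

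### C.4 The Logarithm Is Necessary

Let

$$n=\frac T{MK}\ge1,\qquad L=\min\{J,\ 1+\lfloor\log_4n\rfloor\},\qquad\epsilon=\frac1{16\sqrt{nL}} .$$

Then $\epsilon L\le\epsilon2^L\le1/8$. We use $L$ slots and a single action after time $0$. All policies are therefore Markov, and $W\le M/2$.

*A hidden chain.* Put $z_0=z$. Generate $(z_j,x_j)$ from $z_{j-1}$ by one of two moves, each with probability $1/2$:

- *keep:* set $z_j=z_{j-1}$ and draw a fair sign $x_j$;
- *release:* set $z_j=0$ and draw $x_j$ with mean $z_{j-1}\epsilon2^j$.

The first release occurs in slot $j$ with probability $2^{-j}$. Given this event, the signs are independent and only $x_j$ can be biased. With no release, all signs are fair. Hence the law $P_z$ of $(x_1,\dots,x_L)$ has density

$$1+z\epsilon\sum_{j\le L}x_j$$

with respect to the uniform law. By (5), $\mathrm{KL}(P_{\pm1}\|P_{\mp1})\le8\epsilon^2L=MK/(32T)$.

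Each sign has mean $z\epsilon$. So Lemma C.1 applies to the experiment that reveals only $(i,a,x_1,\dots,x_L)$, with

$$g=\epsilon\sum_{j\le L}\Gamma_j\ge\frac{\ell}{64}\sqrt{\frac Ln}\gtrsim\sqrt{\frac{\tau\min\{h,\tau\ln(en)\}}{n}} .\tag{13}$$

*A fully observed MDP.* Take an integer $N_0\ge LT^2/\delta$. For each slot, fix a partition of $\{1,\dots,3N_0\}$ into three classes of size $N_0$, indexed by $-1,0,1$. The state throughout slot $j$ consists of $x_j$ and a label, drawn uniformly from class $z_j$ at the start of the slot. The label determines $z_j$, so every choice of $\sigma$ and partitions defines an MDP. The values $V_\theta$ do not depend on the partitions.

To check (A1), consider $\tau$ steps from any state. If they end after slot $L$, the final state is unique. Otherwise they contain at least three moves. With probability $3/4$, one of the first two is a release. Given this event, the final state is a fair sign with an independent uniform label from class $0$, whatever the starting state. So (A1) holds.

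*The labels do not help.* Draw the partitions independently and uniformly at random. Condition on the initial states, actions and hidden chains of all $T$ trajectories. These are independent of the partitions.

In a given slot, two of the $T$ labels coincide with probability at most $T^2/(2N_0)$. The law of the labels is invariant under permutations of $\{1,\dots,3N_0\}$. So, given that they are distinct, they form a uniform tuple of distinct elements. Different slots are independent.

The data law, averaged over partitions, is therefore within $LT^2/(2N_0)\le\delta/2$ in total variation of the law obtained by attaching independent uniform tuples of distinct labels to the unlabeled data.

A certificate that is valid in all these MDPs thus gives a randomized rule for the unlabeled experiment, with failure probability at most $3\delta/2$. By Lemma C.1, its width is at least $g/8$. The larger of this bound and the bound of Section C.1 is at least half their sum. With (13), this completes the proof of Theorem 3.4. ∎

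## D A Note on Bounded Weighted Rewards

*Proof of Proposition 3.1.* There are two states, *good* and *bad*, and two actions, *stay* and *move*. The good state is absorbing and pays $1$. The bad state pays $0$ and leads to the good state exactly when the action is *move*. The initial state is good with probability $p$.

The behavior policy is uniform. The evaluated policy is uniform in the good state and always stays in the bad state, so its value is $V=ph$.

Under $\pi_b$, the chain remains bad for two steps with probability $1/4$, so (A1) holds with $\tau=2$. The chain of state–action–reward triples needs at most one more step, so $\tau_{\min}\le3\cdot49/9<17$.

A trajectory that starts in the good state has $W=1$. One that starts in the bad state either earns nothing or has $W=0$. Hence $Wr_t=\mathbf 1\{S_0\text{ is good}\}$, and $\hat V^{\rm IS}$ is distributed as $h\,\mathrm{Bin}(T,p)/T$.

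(1) Take $p=1/2$, $T$ odd, and $\rho=\mu$ a point mass. With probability $1/2$ we have $\hat V^{\rm IS}-V\ge h/(2T)$. Under the stated condition on $h$, this exceeds $\sqrt{17h\ln(\sqrt2/\delta)/T}$, so (1) fails.

(2) Take $p=(1\pm\epsilon)/2$ with $\epsilon^2=\ln(1/\delta)/(32T)$. Only the initial states carry information about $p$. By (5) and (4), any error bound that holds with probability $1-\delta$ in both MDPs is at least $h\epsilon/2>\frac h{12}\sqrt{\ln(1/\delta)/T}$. ∎

The step of Zitouni et al. that fails is their bounded-differences lemma. It is correct on-policy. Off-policy, changing one action changes a weight that multiplies every reward.

Bounding the weights does not rescue plain importance sampling either. Take one state, constant reward $1/2$, a uniform behavior policy on two actions, and an evaluated policy that differs from it only by fixing the first action. Then $W\in\{0,2\}$, but $\hat V^{\rm IS}$ is again distributed as $h\,\mathrm{Bin}(T,1/2)/T$. The centering in Section 4.1 removes this source of error.
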